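# A Near-Optimal Distributed Algorithm for Convex Learning in Mismatched Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

In Euclidean geometry, minimizing an average of nonsmooth convex losses held by different machines takes $\Theta(1/\epsilon)$ rounds of communication. In many learning problems, however, the parameter lies in an $\ell_p$ ball and the subgradients lie in an $\ell_q$ ball with $1/p+1/q>1$. We show that the round complexity in this regime is $\epsilon^{-pq/(p+q)}$, up to logarithmic factors, for every such pair and any number of machines. The upper bound is attained by a compensated dual block algorithm with cuts (CDBC). The lower bound holds in polynomial dimension for randomized algorithms with unrestricted messages and general proximal oracles. As an application, Wasserstein barycenters supported in $[0,1]^d$ can be computed in $\tilde O(\epsilon^{-d/(d+1)})$ rounds.

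## 1 Introduction

We study the number of communication rounds that $m$ nodes need to solve

$$
F^*=\min_{x\in K}F(x),\qquad F(x)=\frac1m\sum_{i=1}^m f_i(x), \tag{1}
$$

to accuracy $\epsilon$. The set $K\subset\mathbb R^n$ is compact and convex, with $\|x\|_p\le R$ on $K$. Node $i$ holds a convex loss $f_i:\mathbb R^n\to\mathbb R$ whose subgradients satisfy $\|g\|_q\le G$.

We call the geometry *mismatched* when $1/p+1/q>1$. Hinge-loss classification with $\ell_1$-bounded weights and normalized features has $(p,q)=(1,2)$. With $\ell_2$-bounded weights and histogram features it has $(p,q)=(2,1)$. We will see that the barycenter problem in $d$ dimensions has $(p,q)=(1,d)$.

Mismatched geometry has mainly been studied on a single machine. Guzmán [2015] asked whether first-order methods can exploit it, and recent work shows that they can [Loginov et al., 2026; Martínez-Rubio et al., 2026]. In particular, Loginov et al. obtain error $\tilde O(T^{-3})$ after $T$ gradient queries for Euclidean-smooth objectives on the $\ell_1$ ball. These results do not determine the round complexity, because a node can solve whole local problems between two rounds.

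For distributed problems, the Euclidean answer is $\Theta(GR/\epsilon)$ rounds [Arjevani and Shamir, 2015; Scaman et al., 2018]. Among the non-Euclidean methods, Duchi et al. [2012] need order $1/\epsilon^2$ rounds, and Rogozin et al. [2021] need order $1/\epsilon$ for smooth saddle-point formulations. For barycenters, accelerated dual methods [Dvurechensky et al., 2018] and area convexity [Sherman, 2017; Dvinskikh and Tiapkin, 2021] also stop at order $1/\epsilon$.

Our method shares its dual decomposition with the barycenter algorithm of Zhang, Qian and Xie [2023]. It gives each node one block of the dual variable and converts dual progress into a primal guarantee. Following Fang et al. [2018], it also *compensates* a stale variable, by the motion already determined, before calling the oracle. We couple the dual blocks to a cutting-plane center that stays stale while they move. After a predictor step that resembles this compensation, every round yields either a useful dual step or a deep cut. The costs of the two processes therefore add instead of multiplying.

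The results are as follows.

- CDBC solves (1) in $\tilde O\big((GR/\epsilon)^{1/(1/p+1/q)}\big)$ rounds whenever $1/p+1/q\ge1$. The bound is independent of $m$ and polylogarithmic in $n$.
- This is optimal, up to logarithmic factors, for every mismatched pair.
- Semi-discrete barycenters supported in $[0,1]^d$ can be computed in $\tilde O(\epsilon^{-d/(d+1)})$ rounds.

The table compares these results with the best bounds we can derive from earlier work, omitting logarithms. Entries marked † come from applying Loginov et al. [2026] to the Moreau envelopes of the losses.

| Geometry | Earlier | This paper |
|---|---|---|
| $(1,2)$ | $\epsilon^{-2/3}$ † | $\epsilon^{-2/3}$, tight |
| $(2,1)$ | $\epsilon^{-1}$ | $\epsilon^{-2/3}$, tight |
| $(1,1)$ | $\epsilon^{-2/3}$ † | $\epsilon^{-1/2}$, tight |
| Barycenter, $d\ge3$ | $\epsilon^{-1}$ | $\epsilon^{-d/(d+1)}$ |

## 2 Notation and Preliminaries

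Nodes are indexed by $i=1,\dots,m$, the server by $i=0$, and coordinates by $j$. A bar or the symbol $\operatorname{avg}$ denotes an average over the nodes. The exponent conjugate to $q$ is $r$, so $1/q+1/r=1$. We write $\phi^*$ for the convex conjugate of $\phi$. Maxima and inequalities between vectors are coordinatewise. The notation $\tilde O$ hides powers of $\log n$ and $\log(GR/\epsilon)$.

### 2.1 Distributed Model

In a *local call*, node $i$ chooses a closed proper convex function $\omega$ of superlinear growth. It receives a minimizer $x$ of $f_i+\omega$, the value $f_i(x)$, and some $g\in\partial f_i(x)$ with $-g\in\partial\omega(x)$. If several answers are valid, any of them may be returned. Subgradient queries, proximal steps and regularized conjugate evaluations are all local calls.

In each *round*, the nodes make local calls and then exchange messages. We count only rounds. Other computation is free and exact.

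### 2.2 A Primal-Dual Formulation with Adaptive Scales

Assume for now that $1<q<\infty$. For $s\in\{q,r\}$ and a scale $\beta>0$, define

$$
\psi_{s,\beta}(a)=\int_0^{|a|}t\max(t,\beta^{1/s})^{s-2}\,dt,\qquad
M_{s,\beta}(a)=a^2\max(|a|,\beta^{1/s})^{s-2}.
$$

Such quadratically smoothed powers are used in $\ell_p$ regression by Bubeck et al. [2018]. Each participant $i=0,\dots,m$ keeps a vector of scales $\beta_i$ and the penalty

$$
\phi_i(b)=\sum_j\psi_{r,\beta_{ij}}(b_j).
$$

When $q\ge2$, the scales are *compatible* if $\beta_i\ge\beta_0$ for every node. When $q<2$, they are compatible if $\beta_0\ge\operatorname{avg}\beta_i$.

**Lemma 1.** *The functions $\psi_{q,\beta}$ and $\psi_{r,\beta}$ are conjugate, and $M_{s,\beta}(a)\le\psi_{s,\beta}(2a)$. For compatible scales and any vectors $a_1,\dots,a_m$,*

$$
\operatorname{avg}\phi_i\le2\phi_0,\qquad \phi_0^*(\bar a/2)\le\tfrac12\operatorname{avg}\phi_i^*(a_i).
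$$

Suppose the server holds a center $x$ and node $i$ holds a dual block $y_i$. The *compensated center* is

$$
\tilde x=\arg\min_{u\in K}\ \langle\bar y,u\rangle+\phi_0(2(u-x)). \tag{2}
$$

Node $i$ supplies a pair $(x_i,g_i)$ with $g_i\in\partial f_i(x_i)$. Its residuals are $b_i=x_i-\tilde x$ and $a_i=y_i-g_i$. The pair is *acceptable* if

$$
\langle a_i,b_i\rangle\ge\phi_i(b_i)+\phi_i^*(a_i)-1. \tag{3}
$$

One local call with $\omega(z)=\phi_i(z-\tilde x)-\langle y_i,z\rangle$ gives $a_i=\nabla\phi_i(b_i)$, and hence an acceptable pair. Finally, put

$$
\begin{aligned}
a_0&=2\nabla\phi_0(2(\tilde x-x)), & a&=a_0+\bar a, & Q&=\phi_0^*(a/4),\\
\mathcal L&=\operatorname{avg}\big[f_i(x_i)-\langle y_i,b_i\rangle\big], & P&=\operatorname{avg}\phi_i(b_i).
\end{aligned}
$$

Here $\mathcal L$ is the Lagrangian for the consensus constraints $x_i=\tilde x$. The following theorem relates it to the primal objective. All full proofs are in the appendix.

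**Theorem 1.** *If the scales are compatible and the pairs are acceptable, then every $u\in K$ satisfies*

$$
F(u)\ge\mathcal L+P+2Q-1+\langle a,x-u\rangle .
$$

If $\mathcal L+P$ is small, the term $P$ pays for moving the dual blocks. If it is large, we obtain a cut with normal $a$, and $Q$ makes that cut deep relative to the size of $a$. Compensation supplies the term $Q$. Without it, the normal would contain the uncontrolled vector $\bar y$.

Related separating inequalities, also built from stale pairs, appear in Hilbert-space projective splitting [Combettes and Eckstein, 2018]. Step (2) is a non-Euclidean form of the predictor step of Chen and Teboulle [1994].

## 3 Algorithms and Convergence Analyses

We first give an algorithm that nearly attains a target value $v$ whenever $v\ge F^*$. Bisection then removes the need to know $F^*$. Afterwards we describe a decentralized implementation and the application to barycenters.

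### 3.1 Compensated Dual Block Algorithm with Cuts

Let $1/p+1/q\ge1$. Fix $T\ge100$ and set

$$
L=10+\ln(nT),\qquad\kappa=2L,\qquad\eta=1/64,\qquad\Lambda=10^4L^2 .
$$

We work under the normalization

$$
q,r\le L,\qquad R=T^{1/p}/\Lambda,\qquad G=T^{1/q}/\Lambda. \tag{4}
$$

The proof of Corollary 1 reduces the general case to this one. We use the entropy-like function

$$
h(t)=(|t|+\eta/n)\ln(1+n|t|/\eta),
$$

of the kind found in parameter-free online learning [Jacobsen and Cutkosky, 2022]. It is strictly convex, satisfies $h(t)\ge|t|$ everywhere, and satisfies $h(t)\le L|t|$ for $|t|\le T$.

**Nodes.** Node $i$ stores an accumulated residual $\theta_i$. Its potential is

$$
W_i=\min_{y\in\mathbb R^n}\Big\{\langle\theta_i,y\rangle+\kappa\sum_j\beta_{ij}^{1/r}h(y_j)\Big\}-\eta\sum_j\beta_{ij},
$$

and its block $y_i$ is the minimizer. To *adjust*, the node maximizes $W_i$ over all scale vectors at least as large as its current one.

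**Server.** The server stores an intersection $S$ of halfspaces and follows one of two rules.

*Rule A, for $1/p+1/q\le3/2$.* Let $\xi$ be a standard Gaussian vector, and let $\hat\xi_j$ be $\xi_j$ clipped to $[-L,L]$. With $\gamma=\max(0,1/q-1/2)$, define

$$
\mathcal R(u,\xi)=\kappa\sum_j\Big[\min(\beta_{0j},2)^{1/q}h(u_j)+\mathbf 1\{\beta_{0j}\ge1\}\,\beta_{0j}^{\gamma}\big(L|u_j|+\hat\xi_ju_j\big)\Big],
$$

$$
W_0=\mathbb E\min_{u\in K\cap S}\mathcal R(u,\xi)-\eta\sum_j\beta_{0j}.
$$

If $u(\xi)$ is the minimizer, the center is $x=\mathbb E\,u(\xi)$. To adjust, the server maximizes $W_0$ over scale vectors in the box $[\beta_0,\max(\beta_0,1)]$. This center is a regularized version of the Steiner point used for chasing nested convex bodies [Bubeck et al., 2020].

*Rule B, for $1/p+1/q>3/2$.* Let $\pi$ be the distribution with density proportional to $\exp(-160L\|u\|_1)$. The center is the mean of $\pi$ conditioned on $S$, as in the classical center-of-gravity method. Adjusting does nothing.

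---

**Algorithm 1: CDBC**

**Input:** a target $v$. Initialize $S=\mathbb R^n$, all $\theta_i=0$, and all scales to $1/n$.

Repeat $T$ times:

1. Update the scales.
   - If $q\ge2$: the server adjusts, then each node sets $\beta_i\leftarrow\max(\beta_i,\beta_0)$ and adjusts.
   - If $q<2$: the nodes adjust, then the server sets $\beta_0\leftarrow\max(\beta_0,\operatorname{avg}\beta_i)$ and adjusts.
2. Compute $x$, the blocks $y_i$, and the compensated center $\tilde x$.
3. Each node supplies an acceptable pair.
4. **Dual step.** If $\mathcal L+P\le v+3$, put $\lambda=1/(4(1+P))$ and update each node by
$$\theta_i\leftarrow\theta_i+\lambda b_i,\qquad\beta_{ij}\leftarrow\beta_{ij}+M_{r,\beta_{ij}}(\lambda b_{ij}).$$
5. **Cut.** Otherwise, put $\hat a=a/(8(1+Q))$ and set
$$S\leftarrow S\cap\{u:\langle\hat a,u-x\rangle\ge1/8\}.$$
Under Rule A, also add $M_{q,\beta_{0j}}(\hat a_j)$ to each $\beta_{0j}<1$. Report failure if $K\cap S$ is empty or $S$ has empty interior.

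**Output:** the $\lambda$-weighted average $\hat x$ of the points $\tilde x$ from the dual steps. Report failure if there were none.

---

The next lemma controls the movement of one coordinate, for both the nodes and the server. Let $D(t',t)$ be the Bregman divergence of $h$, formed with any subgradient at $t$.

**Lemma 2.** *Let $s\in\{q,r\}$ and $\beta'=\beta+M_{s,\beta}(a)$. For all real $t,t'$,*

$$
|a||t'-t|\le\kappa\beta^{1/s}D(t',t)+\kappa\big(\beta'^{1/s}-\beta^{1/s}\big)h(t')+M_{s,\beta}(a)\,\frac{|t|+\eta/n}{\beta^{1-1/s}} .
$$

**Theorem 2.** *Assume (4) and $v\ge F^*$. Then Algorithm 1 does not fail, and $F(\hat x)<v+4$.*

*Sketch of Proof.* Suppose the conclusion is false. Let $T_0$ count the cuts and $T_1$ the dual steps. Let $\Gamma_0$ be the total growth of the server's scales, and $\Gamma_1$ the corresponding average over nodes. Both exclude the increases forced by the maxima in line 1. Let $B$ be the final value of $\sum_j(\beta_{0j}+\operatorname{avg}\beta_{ij})$.

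- **Step 1.** Adjusting bounds the iterates in terms of their scales, and $B\le2+2(\Gamma_0+\Gamma_1)$.
- **Step 2.** Each dual step forces a constant amount of regret, which gives $T_1+\Gamma_1\le(B+T)/10$.
- **Step 3.** Under Rule A, each cut raises $W_0$, which gives $T_0+\Gamma_0\le(B+T)/10$.
- **Step 4.** Under Rule B, a volume argument gives the same bound.
- **Step 5.** These inequalities contradict $T_0+T_1=T$. ∎

**Corollary 1.** *Let $p,q\in[1,\infty]$ satisfy $1/p+1/q\ge1$. For every $T\ge100$, a deterministic algorithm using $O(T\log T)$ rounds returns $\hat x\in K$ with*

$$
F(\hat x)-F^*\le C\,\frac{GR\,\ln^4(nT)}{T^{1/p+1/q}},
$$

*where $C$ is an absolute constant.*

### 3.2 Decentralized Implementation of CDBC

The server needs only the averages of $y_i$, $\beta_i$ and $a_i$, together with $\mathcal L$ and $P$. It broadcasts $\beta_0$, $\tilde x$ and the weight $\lambda$, if there is one. Any node of a connected graph can therefore act as the server, aggregating along a breadth-first tree. On a graph of diameter $D_{\mathcal G}$, an iteration takes $O(D_{\mathcal G})$ exchanges between neighbors, with $O(n)$ numbers per message.

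The analysis uses a node's reply only through (3). A node may reuse a stale pair, whatever its age, for as long as that test holds. We claim no worst-case saving from this reuse.

### 3.3 Wasserstein Barycenter Algorithm

Fix support points $z_1,\dots,z_n\in[0,1]^d$. Node $i$ holds a distribution $\mu_i$ on an arbitrary sample space. Let the cost $c(z,Y)$ be integrable and $1$-Lipschitz in $z$ for the maximum norm. Write $\mathcal W(\mu_i,\nu)$ for the unregularized transport cost to a probability measure $\nu$ on the support.

This cost is convex in $\nu$ and $1$-Lipschitz in the Wasserstein distance $W_1$. Representing $\nu$ by the masses of dyadic cells turns these properties into the geometry $(1,d)$.

**Corollary 2.** *An $\epsilon$-minimizer of $\operatorname{avg}\mathcal W(\mu_i,\nu)$ can be computed in $\tilde O(\epsilon^{-d/(d+1)})$ rounds, with $\tilde O(n)$ numbers per message. The same holds for any convex local functionals of $\nu$ that are $1$-Lipschitz in $W_1$.*

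**Remark 1.** Only the support needs to be low-dimensional, and the nodes never have to transmit samples or discretizations of the $\mu_i$. We do not claim that the exponent is optimal for transport costs.

## 4 Lower Bound

We show that the exponent in Corollary 1 cannot be improved. The construction splits a chain between two groups of nodes, as in Arjevani and Shamir [2015] and Woodworth and Srebro [2016]. Its links are hidden in random coordinates.

**Theorem 3.** *Let $1\le p<\infty$, $1\le q\le\infty$ and $m\ge2$, and let $K$ be the $\ell_p$ ball of radius $R$. Consider a randomized algorithm that uses $T$ rounds, at most $N$ local calls in total, and arbitrary messages. If $n\ge(N+1)(8T)^{p+2}$, there are an instance of (1) and valid oracle answers for which the output $\hat x\in K$ satisfies*

$$
F(\hat x)-F^*\ge\frac{GR}{24\,T^{1/p+1/q}}
$$

*with probability at least $1/2$.*

Every mismatched pair has $p<\infty$. For fixed $p$ and polynomially many local calls, the required dimension is polynomial in $T$. In such dimensions, Corollary 1 and Theorem 3 differ only by powers of $\log T$.

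## 5 Conclusion

In mismatched $\ell_p/\ell_q$ geometry, distributed nonsmooth convex learning takes $\tilde\Theta\big((GR/\epsilon)^{pq/(p+q)}\big)$ rounds in high dimension. Compensating a stale center allows dual block updates and cutting planes to share one budget of rounds. The result concerns rounds only: we have not bounded the running time or the bit complexity, and the exact logarithmic factors remain open.

## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- S. Bubeck, M. Cohen, Y. T. Lee and Y. Li. An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. STOC, 2018.
- S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke. Chasing nested convex bodies nearly optimally. SODA, 2020.
- G. Chen and M. Teboulle. A proximal-based decomposition method for convex minimization problems. Mathematical Programming, 1994.
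- P. Combettes and J. Eckstein. Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions. Mathematical Programming, 2018.
- J. Duchi, A. Agarwal and M. Wainwright. Dual averaging for distributed optimization. IEEE Transactions on Automatic Control, 2012.
- D. Dvinskikh and D. Tiapkin. Improved complexity bounds in Wasserstein barycenter problem. AISTATS, 2021.
- P. Dvurechensky, D. Dvinskikh, A. Gasnikov, C. Uribe and A. Nedić. Decentralize and randomize: faster algorithm for Wasserstein barycenters. NeurIPS, 2018.
- C. Fang, Y. Huang and Z. Lin. Accelerating asynchronous algorithms for convex optimization by momentum compensation. arXiv:1802.09747, 2018.
- C. Guzmán. Open problem: the oracle complexity of smooth convex optimization in nonstandard settings. COLT, 2015.
- A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. COLT, 2022.
- T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
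- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.
- D. Martínez-Rubio, B. Bullins, C. Guzmán and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. Preprint, 2026. (Cited from memory; no result of it is used.)
- A. Rogozin, A. Beznosikov, D. Dvinskikh, D. Kovalev, P. Dvurechensky and A. Gasnikov. Decentralized distributed optimization for saddle point problems. arXiv:2102.07758, 2021.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. NeurIPS, 2018.
- J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. STOC, 2017.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- C. Zhang, H. Qian and J. Xie. An asynchronous decentralized algorithm for Wasserstein barycenter problem. arXiv:2304.11653, 2023.

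## Appendix

### A.1 Proof of Lemma 1

On $[0,\infty)$, the derivatives of $\psi_{q,\beta}$ and $\psi_{r,\beta}$ are inverse increasing bijections, so the functions are conjugate. Convexity gives

$$
M_{s,\beta}(a)=a\psi_{s,\beta}'(a)\le\psi_{s,\beta}(2a)-\psi_{s,\beta}(a)\le\psi_{s,\beta}(2a).
$$

If $q\ge2$, then $\psi_{r,\beta}$ is nonincreasing in $\beta$, so $\phi_i\le\phi_0$. If $q<2$, then $1-2/r\in(0,1)$. By concavity, for $t\ge0$,

$$
\operatorname{avg}\max(t^r,\beta_{ij})^{1-2/r}\le(t^r+\beta_{0j})^{1-2/r}\le2\max(t^r,\beta_{0j})^{1-2/r}.
$$

Multiplying by $t$ and integrating gives $\operatorname{avg}\phi_i\le2\phi_0$. Consequently, for every $b$,

$$
\langle\bar a/2,b\rangle-\phi_0(b)\le\tfrac12\operatorname{avg}[\langle a_i,b\rangle-\phi_i(b)]\le\tfrac12\operatorname{avg}\phi_i^*(a_i).\qquad∎
$$

### A.2 Proof of Theorem 1

The subgradient inequalities at the points $x_i$ give

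$$
F(u)\ge\mathcal L+\operatorname{avg}\langle a_i,b_i\rangle+\langle\bar y-\bar a,u-\tilde x\rangle .
$$

Optimality in (2) gives $\langle\bar y+a_0,u-\tilde x\rangle\ge0$. Write $e=\tilde x-x$ and $A=\operatorname{avg}\phi_i^*(a_i)$. Together with (3), we obtain

$$
F(u)\ge\mathcal L+P+A-1+\langle a,x-u\rangle+\langle a,e\rangle .
$$

The Fenchel–Young relations and Lemma 1 give

$$
\langle a_0,e\rangle=\phi_0(2e)+\phi_0^*(a_0/2),\qquad
\langle\bar a,e\rangle\ge-\tfrac12A-\phi_0(2e).
$$

Using Lemma 1 again, and then convexity,

$$
A+\langle a,e\rangle\ge\tfrac12A+\phi_0^*(a_0/2)\ge\phi_0^*(\bar a/2)+\phi_0^*(a_0/2)\ge2Q.\qquad∎
$$

### A.3 Proof of Lemma 2

Put $w=\beta^{1/s}$, $z=|t|+\eta/n$ and $\Delta=|t'-t|$. The function $h(t)-|t|$ has second derivative $1/(|t|+\eta/n)$. Hence

$$
D(t',t)\ge\frac{\Delta^2}{2(z+\Delta)}.
$$

Suppose first that $|a|\le w$. If $\Delta\ge z$, then $\kappa wD\ge\kappa w\Delta/4\ge|a|\Delta$. If $\Delta<z$, then

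$$
|a|\Delta-\kappa wD\le|a|\Delta-\frac{\kappa w\Delta^2}{4z}\le\frac{a^2z}{\kappa w}\le\frac{M_{s,\beta}(a)\,z}{w^{s-1}} .
$$

Suppose now that $|a|>w$, so that $M_{s,\beta}(a)=|a|^s$. Concavity of $\beta\mapsto\beta^{1/s}$ and $s\le L$ give

$$
\kappa(\beta'^{1/s}-\beta^{1/s})\ge\kappa(2^{1/s}-1)|a|\ge|a|.
$$

The second term in the lemma therefore covers $|a||t'|$. The third covers $|a||t|$, because $|a|^s/w^{s-1}\ge|a|$. ∎

### A.4 Proof of Theorem 2

Let $u^*$ minimize $F$ on $K$. At every cut, Theorem 1 gives $\langle a,u^*-x\rangle\ge2(1+Q)$. With Lemma 1 and convexity, this yields

$$
\langle\hat a,u^*-x\rangle\ge\tfrac14,\qquad
\sum_jM_{q,\beta_{0j}}(\hat a_j)\le\phi_0^*(2\hat a)\le\frac Q{1+Q}\le1. \tag{5}
$$

Thus $u^*$ stays in the interior of $S$, and line 5 never reports failure. At every dual step, similarly,

$$
\lambda(v+4-\mathcal L)\ge\tfrac14,\qquad
\operatorname{avg}\sum_jM_{r,\beta_{ij}}(\lambda b_{ij})\le2\lambda P\le1. \tag{6}
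$$

Suppose, for a contradiction, that $T_1=0$ or $F(\hat x)\ge v+4$. The quantities $T_0,T_1,\Gamma_0,\Gamma_1,B$ are as defined in the sketch.

**Step 1: the scales.** The maxima that define an adjustment exist. The potential $W_i$ of a node is continuous in the scales and at most $-\eta\sum_j\beta_{ij}$. The potential $W_0$ is upper semicontinuous on a compact box.

After node $i$ adjusts, the right derivative of $W_i$ with respect to $\beta_{ij}^{1/r}$ is nonpositive. The inner minimizer is unique, so by Danskin's theorem this derivative is $\kappa h(y_{ij})-\eta r\beta_{ij}^{1/q}$. Using $h(t)\ge|t|$, $r\le\kappa$ and $\beta_{ij}\ge1/n$, we obtain

$$
|y_{ij}|+\eta/n\le2\eta\,\beta_{ij}^{1/q}. \tag{7}
$$

Under Rule A, the same argument applies to the server's scales below $1$. It gives

$$
\mathbb E|u_j(\xi)|+\eta/n\le2\eta\,\beta_{0j}^{1/r}\qquad\text{whenever }\beta_{0j}<1. \tag{8}
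$$

The order of operations in line 1 ensures that compatibility, (7) and (8) all hold at line 2.

Only one side ever undergoes forced increases. Each forced increase is at most the growth on the other side since compatibility was last restored. Therefore

$$
B\le2+2(\Gamma_0+\Gamma_1). \tag{9}
$$

All the regularizers are nonnegative and nondecreasing in the scales. A forced increase thus lowers a potential by at most $\eta$ times its size. An adjustment never lowers it.

**Step 2: the dual steps.** Let $y_i'$ be the minimizer just after line 4. The minimum in $W_i$ increases by exactly

$$
\langle\lambda b_i,y_i'\rangle+\kappa\sum_j\Big[\beta_{ij}^{1/r}D(y_{ij}',y_{ij})+(\beta_{ij}'^{1/r}-\beta_{ij}^{1/r})h(y_{ij}')\Big],
$$

where $D$ uses the subgradient that certifies the optimality of $y_i$. Apply Lemma 2, (6) and (7), and subtract the charge for the increased scales. It follows that $\operatorname{avg}W_i$ increases by at least $\operatorname{avg}\langle\lambda b_i,y_i\rangle-3\eta$.

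Initially $W_i=-\eta$. We bound the final minimum by its value at arbitrary vectors $y_i^*$ with $\|y_i^*\|_q\le G$. The forced increases cancel, leaving

$$
\sum_{\text{dual steps}}\operatorname{avg}\langle\lambda b_i,y_i-y_i^*\rangle+\eta\Gamma_1
\le3\eta T_1+\kappa\operatorname{avg}\sum_j\beta_{ij}^{1/r}h(y_{ij}^*). \tag{10}
$$

By Hölder's inequality, the last term is at most

$$
\kappa LB^{1/r}T^{1/q}/\Lambda\le2\cdot10^{-4}(B+T).
$$

If $T_1>0$, choose $y_i^*\in\partial f_i(\hat x)$. Since $\sum\lambda(x_i-\hat x)=\sum\lambda b_i$, convexity gives

$$
\sum\lambda f_i(x_i)\ge\sum\lambda\big[f_i(\hat x)+\langle y_i^*,b_i\rangle\big].
$$

The first sum in (10) is then at least $\sum\lambda(F(\hat x)-\mathcal L)$, which is at least $T_1/4$ by (6). If $T_1=0$, the same lower bound is trivial. As $1/4-3\eta\ge\eta$, we conclude that

$$
T_1+\Gamma_1\le(B+T)/10. \tag{11}
$$

**Step 3: the cuts under Rule A.** In this case $\gamma\le1-1/p\le1/q$. Hence, at all times and for all $u\in K$,

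$$
0\le\mathcal R(u,\xi)\le4\kappa L\sum_j\beta_{0j}^{1-1/p}|u_j|\le\frac{8L^2}{\Lambda}B^{1-1/p}T^{1/p}\le8\cdot10^{-4}(B+T). \tag{12}
$$

Fix a cut. Let $u(\xi)$ and $u'(\xi)$ be the minimizers before and after line 5, and let $\Delta(\xi)$ be the increase in the minimum. Then $0\le\Delta\le B+T$. Since $u'$ satisfies the new constraint and $x=\mathbb Eu$,

$$
\tfrac18\le\mathbb E\langle\hat a,u'-u\rangle . \tag{13}
$$

Let $J=\{j:\beta_{0j}\ge1\}$, evaluated before the cut. We bound the contributions to (13) from outside and inside $J$ separately.

*Coordinates outside $J$.* By optimality, some subgradient of $\mathcal R(\cdot,\xi)$ at $u$ has nonnegative inner product with $u'-u$. Splitting this subgradient among the convex terms of $\mathcal R$ gives

$$
\Delta\ge\kappa\sum_{j\notin J}\Big[\beta_{0j}^{1/q}D(u_j',u_j)+(\beta_{0j}'^{1/q}-\beta_{0j}^{1/q})h(u_j')\Big].
$$

Here we used that $\beta_{0j}'\le2$ for $j\notin J$, which follows from (5). By Lemma 2, (5) and (8),

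$$
\mathbb E\sum_{j\notin J}\hat a_j(u_j'-u_j)\le\mathbb E\Delta+2\eta. \tag{14}
$$

*Coordinates inside $J$.* Put $\rho_j=\beta_{0j}^\gamma$, which the cut does not change. We claim that $\hat a_j^2/\rho_j^2\le M_{q,\beta_{0j}}(\hat a_j)$. For $q\ge2$ this follows from $\beta_{0j}\ge1$. For $q<2$, (5) forces $|\hat a_j|^q\le\beta_{0j}$, and then equality holds.

Thus $Z=\sum_{j\in J}\hat a_j\xi_j/\rho_j$ is Gaussian with variance at most $1$. Also $\sum_{j\in J}|\hat a_j|\le\sum_{j\in J}\rho_j\le B$.

The function $\Delta$ is Lipschitz. For $j\in J$, almost everywhere,

$$
\partial_j\Delta=\kappa\rho_j(u_j'-u_j)\mathbf 1\{|\xi_j|<L\}.
$$

Gaussian integration by parts, together with $|u_j'-u_j|\le T$, gives

$$
\begin{aligned}
\mathbb E\sum_{j\in J}\hat a_j(u_j'-u_j)
&\le\frac{\mathbb E[Z\Delta]}{\kappa}+2TBe^{-L^2/2}\\
&\le\tfrac12\mathbb E\Delta+3T(B+T)e^{-L^2/2}.
\end{aligned} \tag{15}
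$$

The second line splits the expectation at $Z=L$ and uses $\mathbb E[Z\mathbf 1\{Z>L\}]\le e^{-L^2/2}$. By the choice of $L$, its last term is at most $\zeta:=10^{-6}(B+T)/T$.

Combining (13)–(15) gives $\mathbb E\Delta\ge1/16-\zeta$. The cut increases the scales by at most $1$ in total, so it increases $W_0$ by at least $\eta-\zeta$.

Initially $W_0\ge-\eta$. We sum over the run and bound the final minimum by (12). The forced increases again cancel, so

$$
\eta(T_0+\Gamma_0)\le8\cdot10^{-4}(B+T)+T\zeta .
$$

In particular,

$$
T_0+\Gamma_0\le(B+T)/10. \tag{16}
$$

**Step 4: the cuts under Rule B.** Now $p,q<2$ and $\Gamma_0=0$. For a log-concave density, every halfspace containing the mean has probability at least $1/e$ [Lovász and Vempala, 2007]. The final set $S$ therefore satisfies

$$
\pi(S)\le(1-1/e)^{T_0}. \tag{17}
$$

Using the final scales, put $\rho_j^2=\max(1,\beta_{0j}/100)$. At any cut, (5) implies $\max(|\hat a_j|^q,\beta_{0j})\le\max(1,\beta_{0j})$. Since $1-2/q\in[-1,0]$ and the scales only grow,

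$$
M_{q,\beta_{0j}}(\hat a_j)\ge\frac{\hat a_j^2}{\max(1,\beta_{0j})}\ge\frac{\hat a_j^2}{100\rho_j^2}.
$$

Hence $\sum_j\hat a_j^2/\rho_j^2\le100$.

Let $\sigma=1/(160L)$. Let $\pi'$ be the law of the vector $U$ with $U_j=u_j^*+\sigma\chi_j/\rho_j$, where the $\chi_j$ are independent standard Laplace variables. For a fixed cut, the numbers $s_j=8L\sigma\hat a_j/\rho_j$ satisfy $\sum_js_j^2\le1/4$. Markov's inequality gives

$$
\Pr\big[\langle\hat a,U-u^*\rangle<-\tfrac18\big]\le e^{-L}\prod_j(1-s_j^2)^{-1}\le\tfrac43e^{-L}.
$$

By (5) and a union bound over the cuts, $\pi'(S)\ge1/2$.

With $t_j=|u_j^*|/\sigma$, a direct calculation gives

$$
\mathrm{KL}(\pi'\|\pi)=\sum_j\Big(\ln\rho_j+t_j-1+\frac{e^{-\rho_jt_j}}{\rho_j}\Big)\le\sum_j(\ln\rho_j+t_j^p)\le\frac{B+T}{200}.
$$

We used $t-1+e^{-t}\le\min(t,t^2)\le t^p$, then $\ln\rho_j\le\beta_{0j}/200$, and finally $\sigma\Lambda\ge200$.

The data-processing inequality gives $\mathrm{KL}(\pi'\|\pi)\ge\pi'(S)\ln(1/\pi(S))-\ln2$. With (17), this yields $T_0\le(B+T)/40+4$. Since $T\ge100$, (16) holds under Rule B as well.

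**Step 5: the contradiction.** Add (11) and (16), and apply (9):

$$
T+\Gamma_0+\Gamma_1\le\frac{B+T}{5}\le\frac25\,(T+\Gamma_0+\Gamma_1).
$$

This is impossible. ∎

### A.5 Proof of Corollary 1

Replace $(1/p,1/q)$ by

$$
(1-2/L)\,(1/p,1/q)+(1/L,1/L).
$$

The sum of the two entries remains at least $1$, and now $q,r\le L$. Each entry changes by at most $1/L$. By the comparison of norms in $\mathbb R^n$, the quantity $GR\,T^{-1/p-1/q}$ grows by a factor of at most $(nT)^{2/L}\le e^2$.

Rescale the variable and the losses so that (4) holds. Choose any $x_0\in K$, and put $v_+=F(x_0)$ and $v_-=v_+-2GR$. We maintain two properties: $F^*\ge v_-$, and we hold a point of value at most $v_++4$.

Run Algorithm 1 at the midpoint $v$ and evaluate its output. If the value is below $v+4$, set $v_+=v$. Otherwise, or if the run fails, Theorem 2 shows that $F^*>v$, and we set $v_-=v$.

Since $GR\le T^2$, after $O(\log T)$ runs we have $v_+-v_-\le1$, and the error is at most $5$. Each run takes $O(T)$ rounds. In the original units and exponents, the error is at most $5e^2\Lambda^2GR\,T^{-1/p-1/q}$. ∎

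### A.6 Proof of Corollary 2

Mixing transport plans shows that $\mathcal W(\mu_i,\cdot)$ is convex, and composing them shows that it is $1$-Lipschitz in $W_1$. It therefore suffices to prove the general statement. We may assume $\epsilon\le1$.

Let $k=\lceil\log_2(2/\epsilon)\rceil$. Keep one support point in each occupied dyadic cell of side $2^{-k}$. This increases the optimal value by at most $\epsilon/2$.

Represent a measure $\nu$ on the retained points by the vector $x(\nu)$ of masses of all occupied cells at levels $1,\dots,k$. This map is linear and injective. Its image $K$ lies in a space of dimension at most $kn$, and $\|x(\nu)\|_1=k$.

Choose a retained point in every occupied cell, including the whole cube. A $1$-Lipschitz function changes by at most $2^{1-l}$ between the point of a level-$l$ cell and that of its parent. Telescoping and Kantorovich duality give

$$
W_1(\nu,\nu')\le\sum_{l=1}^k2^{1-l}\sum_{C\text{ at level }l}|\nu(C)-\nu'(C)|\le2k^{1/d}\,\|x(\nu)-x(\nu')\|_r ,
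$$

where $r$ is conjugate to $d$. The last step is Hölder's inequality, using that level $l$ has at most $2^{dl}$ cells.

Extend each functional from $K$ to the whole space by infimal convolution with $2k^{1/d}\|\cdot\|_r$. Corollary 1 now applies with $(p,q)=(1,d)$, $R=k$ and $G=2k^{1/d}$. ∎

### A.7 Proof of Theorem 3

By scaling, take $R=G=1$. Put $H=2T$, $\delta=H^{-1/p-1/q}$ and $\alpha=\delta/(4H)$. Draw distinct coordinates $j_1,\dots,j_H$ uniformly at random. For $0\le k\le H$, define

$$
A_k(u)=H^{-1/q}\sum_{l=1}^k(-1)^{k+l+1}u_{j_l}-k\alpha ,
$$

$$
F_k(x)=\min_{u\in K}\Big\{\max_{0\le l\le k,\ l\equiv k\ (\mathrm{mod}\ 2)}A_l(u)+\|x-u\|_r\Big\}.
$$

Each $F_k$ is convex, with subgradients in the unit $\ell_q$ ball. On $K$ it equals the inner maximum, since every $A_l$ is $1$-Lipschitz in $\ell_r$.

Give $F_H$ to $\lfloor m/2\rfloor$ "even" nodes and $F_{H-1}$ to as many "odd" nodes. A remaining node receives zero. At the point $u^\circ=H^{-1/p}\sum_le_{j_l}\in K$ we have

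$$
F_H(u^\circ)+F_{H-1}(u^\circ)\le-\delta. \tag{18}
$$

Fix the algorithm's random seed and consider a simulated run. In round $t$, answer the calls of even nodes using $F_{2t-2}$ and those of odd nodes using $F_{2t-1}$, by a fixed selection rule. To each returned point $x$, attach a *shadow* $u\in K$ that attains the minimum defining $F_k(x)$.

By induction on the rounds, an answer computed from $F_k$ and its shadow depend only on $j_1,\dots,j_k$. The output $\hat x$ depends only on $j_1,\dots,j_{H-1}$.

Let $E$ be the event that both of the following hold:

- every shadow computed from $F_k$ satisfies $H^{-1/q}|u_{j_l}|\le\alpha$ for all $l>k$;
- the output satisfies $H^{-1/q}|\hat x_{j_H}|\le\alpha$.

A point of $K$ has at most $H(4H)^p$ coordinates that exceed this threshold. A union bound gives

$$
\Pr[E^c]\le\frac{(N+1)H^2(4H)^p}{n-H}\le\frac12 .
$$

On $E$, a shadow $u$ computed from $F_k$ satisfies $A_l(u)\le A_k(u)$ for every $l>k$ of the same parity. The node's true function is at least $F_k$ everywhere, and the shadow shows that the two agree at the returned point. The returned minimizer, value and subgradient are therefore valid for the true function. So the simulated run is a valid run on the true instance.

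On the same event,

$$
F_H(\hat x)+F_{H-1}(\hat x)\ge A_H(\hat x)+A_{H-1}(\hat x)=-H^{-1/q}\hat x_{j_H}-(2H-1)\alpha\ge-\delta/2 .
$$

Together with (18) and $\lfloor m/2\rfloor/m\ge1/3$, this gives

$$
F(\hat x)-F^*\ge\delta/6\ge T^{-1/p-1/q}/24 .
$$

Averaging over the seed, some fixed choice of $j_1,\dots,j_H$ makes $E$ hold with probability at least $1/2$. ∎
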